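# The Minimax Trade-off Between Sensitivity and Specificity in Cost-Sensitive Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Zhao and Hoi bounded the weighted sum of sensitivity and specificity of cost-sensitive online gradient descent in terms of the hinge loss and the norm of a linear comparator. We determine the best possible dimension-free bound of this kind, including its constants. Suppose that the comparator has norm at most $U$ and hinge losses at most $B_p$ and $B_n$ on the two classes, with margins that add up to $\Gamma$. Up to a change of $U$ by the order of the margins, a deterministic learner can guarantee at most $k_p$ false negatives and $k_n$ false positives precisely when

$$\frac{B_p}{k_p}+\frac{B_n}{k_n}+U\sqrt{\frac1{k_p}+\frac1{k_n}}\le\Gamma .$$

The minimax cost is asymptotically the least value of $c_pk_p+c_nk_n$ on this region for deterministic learners, and of $\max(c_pk_p,c_nk_n)$ for randomized ones. Linear-time algorithms attain both. Finally, on noisy streams, keeping false negatives within a factor $1+\varepsilon$ of their floor multiplies false positives by $1+1/\varepsilon$ for the best deterministic learner, but only by $\ln(1/\varepsilon)+O(1)$ for the best randomized one.

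**Index Terms**—Cost-sensitive classification; online learning; mistake bounds; minimax optimality

## 1 Introduction

When one class is rare, an online classifier is judged by how its mistakes are divided between the classes. Let $M_p$ and $M_n$ count the false negatives and false positives on a stream with $T_p$ positive and $T_n$ negative examples. Two standard measures are

$$sum=1-\eta_p\frac{M_p}{T_p}-\eta_n\frac{M_n}{T_n},\qquad cost=c_pM_p+c_nM_n,$$

where all weights are positive and $\eta_p+\eta_n=1$.

Wang, Zhao and Hoi [1] put $\rho=\eta_pT_n/(\eta_nT_p)$ and ran gradient descent (CSOGD) on two modified hinge losses. On the positive class, $\ell^I$ has margin $\rho$ and slope $a=1$, while $\ell^{II}$ has margin $1$ and slope $a=\rho$. Their main theorem states that, with a learning rate tuned in hindsight,

$$sum\ge 1-\frac{\eta_n}{T_n}\Big(\sum_t\ell_t(\mathbf w)+\|\mathbf w\|\sqrt{a^2S_p+S_n}\Big),\tag{1}$$

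where $S_p$ and $S_n$ count the updates on each class. This leaves open how much of the error is necessary, and which pairs of sensitivity and specificity can be guaranteed together.

This paper makes four contributions. (i) We give the minimax $sum$ and $cost$ with asymptotically sharp constants, for deterministic and randomized learners, at every cost ratio and noise level. (ii) We determine the whole region of pairs $(M_p,M_n)$ that deterministic learners can guarantee. (iii) We show that CSOGD is suboptimal at every learning rate, by a factor of order $\rho$ for $\ell^I$ and a factor approaching $4$ for $\ell^{II}$. (iv) We show that randomization improves the trade-off between the two errors exponentially.

Section 2 reviews earlier work, and Section 3 gives the setting and the algorithm. Section 4 proves matching upper and lower bounds. Section 5 evaluates them for the losses of [1], Section 6 treats detection with a strict limit on misses, and Section 7 concludes.

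## 2 Related Work and Background

### 2.1 Cost-sensitive Classification

Zhao et al. [2] extended (1) to second-order updates, with an additive term of order $\sqrt T$. Zhang et al. [3] proved a weighted mistake bound under selective sampling, and Yan et al. [4] combined learners with different costs. Class-dependent margins and a bias coordinate appear in the Perceptron with uneven margins [5]. These works give upper bounds. We know of no earlier determination of the minimax constants for unequal costs.

### 2.2 Online Learning

The number $M$ of Perceptron mistakes satisfies $M\le L+\|\mathbf w\|\sqrt M$, where $L$ is the hinge loss of $\mathbf w$; see [6]. Orthonormal instances show that this is tight. Our lower bound adds a shared coordinate to that construction. With steps $a$ and $1$ on the two classes, the Perceptron proof gives

$$C\le L+\|\mathbf w\|\sqrt{aC},\qquad C=\rho M_p+M_n,\quad \rho\ge1.\tag{2}$$

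We use (2) as a baseline alongside (1).

Our Lemma 1 is the standard inequality behind such proofs [7]. Randomized prediction from a score is used by van der Hoeven [8] to bound surrogate regret independently of the horizon. Random labels with a stopping rule underlie the lower bounds of Filmus et al. [9]. Both [9] and [10] give optimal regret rates for a different benchmark, the unweighted zero-one loss of a Littlestone class.

### 2.3 Separate Control of the Two Errors

Helmbold, Littlestone and Long [11] studied trade-offs between false positives and false negatives for general concept classes. Bernstein et al. [12] studied online classification under a specificity constraint, against a relaxed benchmark.

Section 6 borrows from load balancing, with the two error counts acting as two machines. Its exponentially growing price follows Aspnes et al. [13], and its lower bound resembles those for one-way trading [14]. The constant $3/2$ is known for fractional scheduling on two unrelated machines [15]. We attain it using Blackwell's method [16] with the multiplicative update of [17].

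## 3 Cost-Sensitive Online Classification

### 3.1 Problem Formulation

In round $t$ the learner sees $\mathbf x_t\in\mathbb R^d$ with $\|\mathbf x_t\|\le1$, predicts a label, and receives $y_t\in\{-1,+1\}$. A subscript $y$ means $p$ for $y=+1$ and $n$ for $y=-1$. Since $sum=1-cost$ when $c_y=\eta_y/T_y$, we work with arbitrary weights $c_p,c_n>0$.

Fix real margins $m_p,m_n$ with $\Gamma=m_p+m_n>0$, and let $m=\max(|m_p|,|m_n|)$. The hinge loss of $\mathbf w$ on class $y$ is

$$L_y(\mathbf w)=\sum_{t:\,y_t=y}(m_y-y\,\mathbf w\cdot\mathbf x_t)_+ .$$

Fix $U>0$ and a nonempty compact set $\mathcal B\subset[0,\infty)^2$ of loss budgets. A stream is *admissible* if there are $\|\mathbf w\|\le U$ and $(B_p,B_n)\in\mathcal B$ with $L_p(\mathbf w)\le B_p$ and $L_n(\mathbf w)\le B_n$. The condition $\sum_t\ell_t(\mathbf w)\le L$ for the losses of [1] is the case

$$m_p=\rho/a,\qquad m_n=1,\qquad \mathcal B=\{aB_p+B_n\le L\}.\tag{3}$$

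For $k=(k_p,k_n)\in(0,\infty)^2$ define

$$\sigma(k)=\sqrt{\frac1{k_p}+\frac1{k_n}},\qquad \Lambda(k)=\max_{\mathcal B}\Big(\frac{B_p}{k_p}+\frac{B_n}{k_n}\Big).$$

Our results are expressed through the region

$$\mathcal A(U)=\{k:\ \Lambda(k)+U\sigma(k)\le\Gamma\}\tag{4}$$

and the two values

$$V_{\rm det}(U)=\min_{k\in\mathcal A(U)}(c_pk_p+c_nk_n),\qquad V_{\rm rand}(U)=\min_{k\in\mathcal A(U)}\max(c_pk_p,c_nk_n).$$

The minima exist because the region is nonempty, closed and bounded away from the axes.

**Proposition 1.** *The value $V_{\rm rand}(U)$ is the least $C$ with $(C/c_p,C/c_n)\in\mathcal A(U)$. Each of the two values satisfies*

$$V(U)\ge (c_p+c_n)U^2/\Gamma^2,\qquad V(U')\ge(U'/U)^2\,V(U)\quad\text{for }0<U'\le U.$$

*Proof.* Increasing a coordinate of $k$ preserves membership in $\mathcal A(U)$, which gives the first claim. At the point $(C/c_p,C/c_n)$, the inequality $U\sigma\le\Gamma$ reads $C\ge(c_p+c_n)U^2/\Gamma^2$. Also $V_{\rm det}\ge V_{\rm rand}$. Finally, $k\in\mathcal A(U')$ implies $(U/U')^2k\in\mathcal A(U)$. □

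### 3.2 Algorithms

Given $U$ and a target $k$ with $U\sigma(k)\le\Gamma$, set

$$\lambda=\frac U{\sigma(k)},\qquad \lambda_y=\frac\lambda{k_y},\qquad \tau^+=m_p-\frac{\lambda_p}2,\qquad \tau^-=\frac{\lambda_n}2-m_n .$$

The interval $[\tau^-,\tau^+]$ has length $G=\Gamma-U\sigma(k)/2>0$. The deterministic mode D fixes a threshold in this interval, and the randomized mode R draws one in every round.

**Algorithm 1.** Input: $U$, $k$, and either mode D with $\omega\in[0,1]$ or mode R. Start from $\mathbf w_1=0$. In round $t$:

1. Compute $s_t=\mathbf w_t\cdot\mathbf x_t$.
2. In mode D, let $\tau_t=\tau^+-\omega G$. In mode R, draw $\tau_t$ uniformly from $[\tau^-,\tau^+]$.
3. Predict $+1$ if $s_t\ge\tau_t$ and $-1$ otherwise. Receive $y_t$.
4. Let $\pi_t$ be the probability, over $\tau_t$, that this prediction is wrong. If $\pi_t>0$, set $\mathbf w_{t+1}=\mathbf w_t+\lambda_{y_t}y_t\mathbf x_t$. Otherwise set $\mathbf w_{t+1}=\mathbf w_t$.

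**Remark.** A round takes $O(d)$ time. In both modes, $\mathbf w_t$ and $\pi_t$ are determined by the stream.

## 4 Theoretical Analysis of Cost-Sensitive Measure Bounds

### 4.1 Upper Bounds

**Lemma 1.** *Let $\mathbf w_1=0$ and $\mathbf w_{t+1}=\mathbf w_t+h_ty_t\mathbf x_t$ with $h_t\ge0$. For every $\mathbf w$ and all reals $\mu_t$,*

$$\sum_th_t\Big(\mu_t-\frac{h_t}2-y_ts_t\Big)\le\sum_th_t(\mu_t-y_t\mathbf w\cdot\mathbf x_t)_++\frac{\|\mathbf w\|^2}2 .$$

*Proof.* Since $\|\mathbf x_t\|\le1$,

$$\tfrac12\|\mathbf w_t-\mathbf w\|^2-\tfrac12\|\mathbf w_{t+1}-\mathbf w\|^2\ge h_t\big(y_t\mathbf w\cdot\mathbf x_t-y_ts_t-h_t/2\big).$$

Substitute $y_t\mathbf w\cdot\mathbf x_t\ge\mu_t-(\mu_t-y_t\mathbf w\cdot\mathbf x_t)_+$ and sum over $t$. □

**Theorem 1.** *On every admissible stream, Algorithm 1 with suitable inputs has $cost\le V_{\rm det}(U)$ in mode D and $\mathbb E[cost]\le V_{\rm rand}(U)$ in mode R. In particular, the two modes achieve, respectively,*

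$$sum\ge1-\min_{k\in\mathcal A(U)}\Big(\frac{\eta_pk_p}{T_p}+\frac{\eta_nk_n}{T_n}\Big),\qquad \mathbb E[sum]\ge1-\min_{k\in\mathcal A(U)}\max\Big(\frac{\eta_pk_p}{T_p},\frac{\eta_nk_n}{T_n}\Big).$$

*Proof.* Take $k\in\mathcal A(U)$. Put $g_t=\tau^+-s_t$ on positive examples and $g_t=s_t-\tau^-$ on negative ones. Apply Lemma 1 with $\mu_t=m_{y_t}$ and divide by $\lambda$. This gives

$$\sum_{t:\,\pi_t>0}\frac{g_t}{k_{y_t}}\le\Lambda(k)+\frac{U\sigma(k)}2\le G.\tag{5}$$

In mode D, a false negative has $g_t\ge\omega G$ and a false positive has $g_t\ge(1-\omega)G$. Hence

$$\omega\frac{M_p}{k_p}+(1-\omega)\frac{M_n}{k_n}\le1 .$$

With $\omega=c_pk_p/(c_pk_p+c_nk_n)$, this says $cost\le c_pk_p+c_nk_n$.

In mode R, $\pi_t=\min(1,g_t/G)$ whenever $\pi_t>0$. So (5) gives $\mathbb E[M_p/k_p+M_n/k_n]\le1$, and therefore $\mathbb E[cost]\le\max(c_pk_p,c_nk_n)$.

In each mode, choose the minimizing $k$. □

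One constant feature turns the weighted guarantee into two separate guarantees. The analysis may choose the comparator's weight on this feature after the run, and a suitable choice cancels either error count.

**Theorem 2.** *Let $\bar U=U+\Gamma/2$, $\gamma=\Gamma/(2\bar U)$ and $k\in\mathcal A(\bar U)$. Run mode D with inputs $\bar U$, $k$ and $\omega=1/2$ on the instances $\tilde{\mathbf x}_t=(\sqrt{1-\gamma}\,\mathbf x_t,\sqrt\gamma)$. On every admissible stream,*

$$M_p\le k_p\qquad\text{and}\qquad M_n\le k_n .$$

*Proof.* We have $\|\tilde{\mathbf x}_t\|\le1$. Let $\mathbf w$ witness admissibility. For $|b|\le\Gamma/2$, put $\tilde{\mathbf w}=(\mathbf w/\sqrt{1-\gamma},\,b/\sqrt\gamma)$. Then $\tilde{\mathbf w}\cdot\tilde{\mathbf x}_t=\mathbf w\cdot\mathbf x_t+b$, and

$$\|\tilde{\mathbf w}\|^2\le\frac{U^2}{1-\gamma}+\frac{\Gamma^2}{4\gamma}=\bar U^2 .$$

Apply Lemma 1 to $\tilde{\mathbf w}$ with $\mu_t=m_{y_t}+y_tb$. The hinge terms on the right do not depend on $b$, while each $g_t$ in (5) becomes $g_t+y_tb$. Every mistake has $g_t\ge G/2$, so

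$$\Big(\frac G2+b\Big)\frac{M_p}{k_p}+\Big(\frac G2-b\Big)\frac{M_n}{k_n}\le G .$$

Since $G\le\Gamma$, we may take $b=G/2$ and $b=-G/2$. □

### 4.2 Lower Bounds

Assume $U>2m$ and $d\ge T+2$, where $T=T_p+T_n$. Put $U'=U-2m$ and $\gamma=m/(m+U')$, and let $\mathbf e_*,\mathbf e_0,\dots,\mathbf e_T$ be orthonormal.

Our streams begin with *hard* instances $\mathbf x_t=\sqrt\gamma\,\mathbf e_0+\sqrt{1-\gamma}\,\mathbf e_t$. They are then completed to the prescribed class sizes by *easy* examples $(y\mathbf e_*,y)$. A stream with no hard instance is admissible, as $\mathbf w=m\mathbf e_*$ shows.

**Lemma 2.** *If the hard instances carry at most $k_p$ positive and $k_n$ negative labels for some $k\notin\mathcal A(U')$, then the stream is admissible.*

*Proof.* Let $(B_p,B_n)$ attain $\Lambda(k)$, and put $\Delta=(\Gamma-\Lambda(k))_+$. Then $\Delta\le U'\sigma(k)$. Choose $z_y\in[m_y-B_y/k_y,\ m_y]$ with $z_p+z_n=\Delta$.

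Put $\delta_y=\Delta/(k_y\sigma(k)^2)$, so that $\delta_p+\delta_n=\Delta$. The number $b=z_p-\delta_p=\delta_n-z_n$ lies in $[-m_n,m_p]$. Define

$$\mathbf w=m\,\mathbf e_*+\frac b{\sqrt\gamma}\,\mathbf e_0+\frac1{\sqrt{1-\gamma}}\sum_{t\text{ hard}}y_t\delta_{y_t}\mathbf e_t .$$

Easy examples have zero loss. A hard example of class $y$ has margin $z_y$, and so has loss at most $B_y/k_y$. Thus $L_y(\mathbf w)\le B_y$.

Finally, $k_p\delta_p^2+k_n\delta_n^2=\Delta^2/\sigma(k)^2\le U'^2$. Therefore

$$\|\mathbf w\|^2\le m^2+\frac{m^2}\gamma+\frac{U'^2}{1-\gamma}=m^2+(m+U')^2\le U^2 .\qquad\square$$

Write $c=c_p+c_n$. Let $c_0=\min(c_pT_p,c_nT_n)$ be the cost of the better constant prediction.

**Theorem 3.** *The following hold for arbitrary learners, linear or not, that know $U,\mathcal B,T_p,T_n$.*

*(a) For every deterministic learner there is an admissible stream on which $(M_p+1,M_n+1)\in\mathcal A(U-2m)$, or $M_p=T_p$, or $M_n=T_n$. On this stream,*

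$$cost\ge\min\{V_{\rm det}(U-2m)-c,\ c_0\}.$$

*(b) Every randomized learner has worst-case expected cost at least $W-\frac12\sqrt{cW}-c$, where $W=\min\{V_{\rm rand}(U-2m),c_0\}$.*

*Proof.* (a) Present hard instances and label each one opposite to the prediction. Continue while $M_p<T_p$, $M_n<T_n$ and $(M_p+1,M_n+1)\notin\mathcal A(U')$. The pair tested just before the last hard round bounds the final counts of hard labels, so Lemma 2 applies. One of the three alternatives holds when the hard rounds end, and later mistakes preserve it.

(b) Fix $0<W'<W$. Label the hard instances independently, each positive with probability $c_n/c$. Let $X$ be $c_p$ times the number of positive hard labels so far, and let $Y$ be $c_n$ times the number of negative ones. Continue while $X+c_p\le W'$ and $Y+c_n\le W'$.

The class sizes are respected because $W'\le c_0$. The stream is always admissible, by Lemma 2 with $k=(W'/c_p,W'/c_n)$.

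Whatever the prediction, a hard round has conditional expected cost $c_pc_n/c$. This is also the expected increment of $X$ and of $Y$. The martingale $X-Y$ has conditional variance $c_pc_n$ per round. At the bounded stopping time we therefore have

$$\mathbb E(X-Y)^2=c\,\mathbb EX\le cW',\qquad \max(X,Y)\ge W'-c .$$

Hence

$$\mathbb E[cost]\ge\mathbb E\,\frac{X+Y}2=\mathbb E\max(X,Y)-\tfrac12\mathbb E|X-Y|\ge W'-c-\tfrac12\sqrt{cW'} .$$

Some fixed stream is at least as costly as this average. Let $W'\uparrow W$. □

**Corollary 1.** *Let $V$ be $V_{\rm det}(U)$ or $V_{\rm rand}(U)$, and suppose $V\le c_0$. For learners of the corresponding type, the minimax expected cost lies between $(1-5m/U)V$ and $V$.*

*Proof.* Proposition 1 and $\Gamma\le2m$ give $c\le4m^2V/U^2$ and $V(U-2m)\ge(1-2m/U)^2V$. In Theorem 3(b) we also have $W\le V$, so $\frac12\sqrt{cW}\le mV/U$. Substitute these into Theorem 3. The upper bound is Theorem 1. □

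**Remark.** The factor $1-5m/U$ is uniform in the weights, the class sizes and the loss budgets. Theorems 2 and 3(a) do not involve the weights. They therefore also bracket the deterministic minimax value of every measure that worsens with $M_p$ and $M_n$, such as the F-measure and the G-mean.

### 4.3 Other Convex Losses

Replace the hinge on class $y$ by $\phi_y(y\,\mathbf w\cdot\mathbf x)$, where $\phi_y:\mathbb R\to[0,\infty)$ is convex and vanishes exactly on $[m_y,\infty)$. Let $\psi_y(v)=\min\{z:\phi_y(z)\le v\}$.

**Corollary 2.** *For a single budget pair $(B_p,B_n)$, Theorems 1–3 hold with*

$$\mathcal A(U)=\{k:\ \psi_p(B_p/k_p)+\psi_n(B_n/k_n)\ge U\sigma(k)\},$$

*where the algorithms use the margins $m'_y$ defined in the proof.*

*Proof.* Fix the target $k$ and put $z_y=\psi_y(B_y/k_y)$. If $B_y>0$, let $-\zeta_y<0$ be a subgradient of $\phi_y$ at $z_y$. Then

$$\phi_y(z)\ge\zeta_y(m'_y-z)_+,\qquad m'_y=z_y+\frac{B_y}{\zeta_yk_y}\le m_y .$$

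So the comparator has hinge loss at most $B'_y=B_y/\zeta_y$ at margin $m'_y$. If $B_y=0$, take $m'_y=m_y$ and $B'_y=0$.

In both cases $m'_y-B'_y/k_y=z_y$. Thus $k$ lies in the region (4) of this hinge problem, whose margins have a positive sum that is at most $\Gamma$. The upper bounds follow.

For the lower bounds, repeat Lemma 2 with $\Delta=(\psi_p(B_p/k_p)+\psi_n(B_n/k_n))_+$, choosing the margins from $[\psi_y(B_y/k_y),m_y]$. □

## 5 Evaluation of the Bounds for the CSOGD Losses

We now specialize to (3), with $\rho\ge1$ and weights $(c_p,c_n)=(\rho,1)$. The cost is $C=\rho M_p+M_n$, and $sum=1-\eta_nC/T_n$. Put $\kappa=(a+1)/\Gamma$. This equals $2/(\rho+1)$ for $\ell^I$ and $(\rho+1)/2$ for $\ell^{II}$.

### 5.1 Closed Forms

**Corollary 3.**

*(a) $V_{\rm rand}(U)$ is the positive root of $\Gamma C=m_pL+U\sqrt{(\rho+1)C}$.*

*(b) If $L=0$, then $V_{\rm det}(U)=(\sqrt\rho+1)^2U^2/\Gamma^2$.*

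*(c) If $L\ge\Gamma^2\kappa U^2$, then $V_{\rm det}(U)$ is the positive root of $C=L+U\sqrt{\kappa C}$.*

*(d) The mistake-driven rule with steps $(\lambda_p,\lambda_n)=(a,1)$ and threshold $\tau=(m_p-a)/(2\Gamma)$ needs only $\rho$ as input. On every stream and for every $\mathbf w$, it satisfies*

$$C\le\sum_t\ell_t(\mathbf w)+\|\mathbf w\|\sqrt{\kappa C}.$$

*Proof.* Here $\Lambda(k)=L/\min(ak_p,k_n)$. Part (a) follows from Proposition 1. Part (b) is the Cauchy–Schwarz inequality $(\rho k_p+k_n)\sigma(k)^2\ge(\sqrt\rho+1)^2$, with equality at $k_n=\sqrt\rho\,k_p$.

For (c), the root $C$ is attained by $ak_p=k_n=C/\Gamma$. Conversely, take any $k\in\mathcal A(U)$ and put $C=\rho k_p+k_n$. Let $u\le v$ be the numbers $ak_p$ and $k_n$ in increasing order. Since $m_p\ge1$,

$$\Gamma u+(v-u)\le C\le\Gamma v,\qquad \sigma(k)^2\ge(a+1)/v .$$

Membership in $\mathcal A(U)$ gives $\Gamma u\ge L+Uu\,\sigma(k)$. Therefore

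$$C\ge L+\frac uv\,U\sqrt{\kappa C}+\Big(1-\frac uv\Big)\frac C\Gamma .$$

As $C\ge L\ge\Gamma^2\kappa U^2$, we have $C/\Gamma\ge U\sqrt{\kappa C}$. Hence $C\ge L+U\sqrt{\kappa C}$.

For (d), a false negative increases $\|\mathbf w_t\|^2$ by at most $2a\tau+a^2=\rho\kappa$. A false positive increases it by at most $1-2\tau=\kappa$. So $\|\mathbf w_{T+1}\|^2\le\kappa C$. Summing over the mistakes also gives $\mathbf w\cdot\mathbf w_{T+1}\ge C-\sum_t\ell_t(\mathbf w)$. Apply Cauchy–Schwarz. □

### 5.2 Comparison with CSOGD

No sharper analysis of CSOGD could reach these values.

**Proposition 2.** *Let $U^2>2$ and $d\ge U^2$. For each loss there is an admissible stream with $L=0$ such that, at every positive learning rate, CSOGD-I has $C\ge U^2-2$ and CSOGD-II has $C\ge\rho(U^2-2)$, respectively.*

*Proof.* Let $N$ be the largest integer below $U^2$. Present $\mathbf x_1=\mathbf e_1$, followed by $\mathbf x_t=(\mathbf e_t-\epsilon\mathbf e_{t-1})/\sqrt{1+\epsilon^2}$ for $2\le t\le N$. Give every example the label $y=-1$ for $\ell^I$, or $y=+1$ for $\ell^{II}$.

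The vector $y\frac{\sqrt{1+\epsilon^2}}{1-\epsilon}\sum_{t=1}^N\mathbf e_t$ has zero loss, and its norm is at most $U$ for small $\epsilon>0$.

CSOGD starts at zero, predicts the sign of its score, and adds a positive multiple of $y\mathbf x_t$ after any positive loss. Consecutive instances have negative inner product, and all other pairs are orthogonal. By induction, it updates in every round and errs in every round after the first. □

Table 1 collects the comparisons. They concern worst-case guarantees. Since $S_p$ and $S_n$ depend on the run of CSOGD, (1) can be smaller on a particular stream.

**TABLE 1. Guarantees on $C=\rho M_p+M_n$**

| | $\ell^I$ | $\ell^{II}$ |
|---|---|---|
| Bound (1) | $L+U\sqrt{S_p+S_n}$ | $L+U\sqrt{\rho^2S_p+S_n}$ |
| Bound (2) | $L+U\sqrt C$ | $L+U\sqrt{\rho C}$ |
| Deterministic, sharp for large $L$ | $L+U\sqrt{\frac{2C}{\rho+1}}$ | $L+U\sqrt{\frac{(\rho+1)C}2}$ |
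| Randomized, sharp for all $L$ | $\frac{\rho L}{\rho+1}+U\sqrt{\frac C{\rho+1}}$ | $\frac L2+\frac U2\sqrt{(\rho+1)C}$ |
| Worst case of CSOGD, $L=0$ | at least $U^2-2$ | at least $\rho(U^2-2)$ |
| Deterministic, sharp for $L=0$ | $\frac{(\sqrt\rho+1)^2}{(\rho+1)^2}U^2$ | $\frac{(\sqrt\rho+1)^2}4U^2$ |

An entry that contains $C$ stands for its positive fixed point. "Sharp" is meant in the sense of Theorem 3.

## 6 Application to Online Anomaly Detection

A detector is often required to miss very few anomalies while keeping false alarms bounded. Fix a single budget pair and let $B_p,B_n\to\infty$ at a fixed ratio, with $U$ fixed. Guarantees in this section must hold for admissible streams of every length and dimension.

Call $(\alpha,\beta)$ *achievable* if learners can guarantee

$$\mathbb EM_p\le(\alpha+o(1))B_p/\Gamma,\qquad \mathbb EM_n\le(\beta+o(1))B_n/\Gamma .$$

For $U>2m$, Theorems 2 and 3(a) show that deterministic learners achieve exactly the pairs with $1/\alpha+1/\beta\le1$. Their best symmetric pair is $(2,2)$, and $\alpha=1+\varepsilon$ forces $\beta\ge1+1/\varepsilon$. Randomized learners do much better.

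**Theorem 4.** *Suppose that $K=\min(k_p,k_n)\ge4$ and*

$$\max(B_p/k_p,\ B_n/k_n)+U\sigma(k)\le\Gamma .$$

*Each of the following is guaranteed by a randomized learner that takes $O(d)$ time per round.*

*(a) For a given $\varepsilon\in(0,1]$: $\ \mathbb EM_p\le(1+\varepsilon)k_p$ and $\mathbb EM_n\le(2+\ln\frac1\varepsilon)(k_n+1)$.*

*(b) $\mathbb EM_y\le(\frac32+\frac8{\sqrt K})k_y$ for both classes.*

In the limit above, the hypothesis holds with $k_y=(1+o(1))B_y/\Gamma$.

*Proof.* Run mode R with the step of round $t$ multiplied by a factor $\xi_t\in[0,1]$ determined by the examples seen so far, including the current one. Suppose $\xi_t\le\bar\xi_y$ on class $y$, where $\bar\xi_p+\bar\xi_n\ge1$. Smaller steps only increase the brackets on the left of Lemma 1. Since $B_y/k_y\le G-U\sigma(k)/2$, the derivation of (5) gives

$$\sum_t\frac{\xi_t\pi_t}{k_{y_t}}\le\bar\xi_p+\bar\xi_n .\tag{6}$$

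Write $P=\mathbb EM_p/k_p$.

(a) Start from $Z_0=\varepsilon$. On positive examples, use $\xi_t=1$ and keep $Z_t=Z_{t-1}$. On negative examples, put

$$\nu_t=\pi_t/k_n,\qquad \xi_t=\min(1,Z_{t-1}),\qquad Z_t=Z_{t-1}+\xi_t\nu_t .$$

Then (6) reads $P+Z_T-\varepsilon\le1+\min(1,Z_T)$. Hence $P\le1+\varepsilon$ and $Z_T\le2+\varepsilon$.

On a negative example we have $\min(1,Z_t)\le\xi_t(1+\nu_t)$, so

$$\int_{Z_{t-1}}^{Z_t}\frac{dz}{\min(1,z)}\ge\frac{\nu_t}{1+\nu_t}\ge\frac{\pi_t}{k_n+1}.$$

These integrals sum to at most $\ln(1/\varepsilon)+1+\varepsilon$, which proves (a).

(b) Run two copies, with constant factors $(1,\frac12)$ and $(\frac12,1)$ on the positive and negative classes. Let $f_{i,t}$ be the summand of (6) for copy $i$, so that $F_i=\sum_tf_{i,t}\le3/2$.

Maintain weights $W_1,W_2$, both initially $1$. In each round, let $q_i$ be the probability that copy $i$ predicts $+1$, and let $r=W_2/W_1$. Predict $+1$ with a probability $q\in[0,1]$ satisfying

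$$1-q\le(1-q_1)+\frac r2(1-q_2),\qquad q\le q_2+\frac{q_1}{2r}.\tag{7}$$

Such a $q$ exists because the right sides are nonnegative and sum to at least $1$. Indeed, their sum is affine in $(q_1,q_2)$, and at the only nontrivial corner $(1,0)$ it equals $r/2+1/(2r)\ge1$.

After seeing the label, put

$$u_{1,t}=\frac{(1-q)\mathbf 1[y_t=1]}{k_p}-f_{1,t},\qquad u_{2,t}=\frac{q\,\mathbf 1[y_t=-1]}{k_n}-f_{2,t},$$

and multiply $W_i$ by $1+\sqrt K\,u_{i,t}$. The weights stay positive since $|u_{i,t}|\le1/K$. By (7), $W_1u_{1,t}+W_2u_{2,t}\le0$ for either label, so $W_1+W_2\le2$ throughout.

Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, together with $K\sum_tu_{1,t}^2\le P+F_1$, we obtain

$$\ln2\ge\sqrt K(P-F_1)-(P+F_1).$$

Thus $P\le\frac32+\frac{3+\ln2}{\sqrt K-1}\le\frac32+\frac8{\sqrt K}$. The negative class is symmetric. □

Part (b) is asymptotically optimal, and the factor in part (a) is optimal up to an additive constant.

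**Theorem 5.** *Let $U\ge\sqrt2\,m$, and let $(\alpha,\beta)$ be achievable by randomized learners. Then $\alpha\ge1$ and $\alpha+\beta\ge3$. If $\alpha=1+\varepsilon$ with $0<\varepsilon\le1$, and $U\ge m\varepsilon^{-1/4}$, then*

$$\beta\ge\ln(1/\varepsilon)-\ln4 .$$

*Proof.* Put $K_y=B_y/\Gamma$ and $K=\min(K_p,K_n)$. A *block* $(u,v)$ repeats a fresh basis vector $\lfloor(1-K^{-1/3})(uK_p+vK_n)\rfloor$ times. Its labels are independent, and each is positive with probability $uK_p/(uK_p+vK_n)$. By Chebyshev's inequality, with probability $1-o(1)$ it has at most $uK_p$ positives and $vK_n$ negatives.

A comparator can *accept* a block by giving its vector weight $m_p$, which spends at most $(0,v)$ in units of the budgets. It can *reject* the block with weight $-m_n$, which spends at most $(u,0)$. Each block adds at most $m^2$ to the squared norm.

Every stream below spends at most $(1,1)$, and so is admissible with probability $1-o(1)$. Its length is $O(K)$, so the exceptional event contributes $o(K)$ expected mistakes.

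Let $q$ be the learner's expected fraction of positive predictions in a block. It does not depend on later blocks. Each label is independent of the prediction made for it, so the block contributes $((1-q)u,\ qv)+o(1)$ to $(\mathbb EM_p/K_p,\ \mathbb EM_n/K_n)$.

Let $K\to\infty$ along a subsequence on which these fractions converge. A final block $(u,H)$ must have $q\le\beta/H$, so it adds $u$ to the first coordinate as $H\to\infty$. Likewise, a final block $(H,1)$ adds $1$ to the second coordinate.

The single rejected block $(1,H)$ gives $\alpha\ge1$. Next, start with a block $(1,1)$. Accept it and append a rejected block $(1,H)$, which gives $\alpha\ge2-q$. Alternatively, reject it and append an accepted block $(H,1)$, which gives $\beta\ge1+q$. Hence $\alpha+\beta\ge3$.

For the last claim, let $J=\lfloor\varepsilon^{-1/2}\rfloor-1$ and $z_j=1/(j(j+1))$, so that $\sum_jz_j\le1$. Present the blocks $(z_j,1)$ in the order $j=J,\dots,1$, and call their fractions $q_j$. Each stream uses at most $J+1$ blocks, so the norm condition holds.

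Stop after block $j$ and append $(1-\sum_{i=j+1}^Jz_i,\ H)$. The comparator accepts block $j$ only. The bound on false negatives gives

$$A_j:=\sum_{i=j}^Jq_iz_i\ge z_j-\varepsilon .$$

Alternatively, present all $J$ blocks and append $(H,1)$. The comparator accepts only the last block, so $\beta\ge1+\sum_jq_j$. Since $\sum_{j\le i}2j=1/z_i$,

$$\sum_{j=1}^Jq_j=\sum_{j=1}^J2jA_j\ge\sum_{j=1}^J\frac2{j+1}-\varepsilon J(J+1)\ge2\ln\frac{J+2}2-1 .$$

The claim follows from $J+2\ge\varepsilon^{-1/2}$. □

## 7 Conclusion

The region (4) describes which pairs of error counts a deterministic learner can guarantee. It also gives the minimax weighted sum and cost, with or without randomization, up to a relative error in cost of at most $5m/U$. The resulting worst-case bounds improve on (1) and on the weighted Perceptron bound, at the same cost per round.

The lower bounds of Section 4 use high dimension, so better guarantees may hold when $d$ is small. Apart from the rule of Corollary 3(d), the algorithms take $U$ and a target as inputs. For randomized learners on noisy streams, we have located the two-error trade-off exactly at its symmetric point and within an additive constant elsewhere. Its exact shape remains open.
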